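# The Exact Memory Exponent of Sequential Inference for Dirichlet Process Mixtures in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a factor $n^{o(1)}$, the memory needed to obtain the posterior of a Dirichlet process mixture model (DPMM) from a stream of $n$ observations. The data are drawn from the model, and running time is unrestricted. Each component is a product of $d$ one-parameter exponential families with i.i.d. parameters satisfying a moment condition, where $d/\log n\to c\in(0,\infty)$. Gaussian location, Bernoulli and Poisson kernels with conjugate priors all qualify. We give an explicit exponent $\gamma$ such that: (1) one pass and $n^{\gamma+o(1)}$ bits recover the posterior of the mixing measure with vanishing total variation error, and (2) if passes times memory is at most $n^{\gamma-\epsilon}$, the error tends to one. The exponent is built from a mutual information and a von Neumann entropy. It is positive exactly when $c$ times the lautum information of one coordinate is below one. It can be arbitrarily close to one, although the sample has only $O(\log n)$ clusters.

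## 1. Introduction

Sequential inference for Bayesian nonparametric (BNP) mixtures reads a mini-batch, updates a summary, and discards the mini-batch. The hope is that the summary need only grow with the number of clusters. The SUMO algorithm of Das, Bansal & Bhattacharyya (2015) pursues this hope for DPMM. It aims at the accuracy of Markov chain Monte Carlo (MCMC) with the memory of stochastic variational inference, and keeps statistics only for the atoms that have appeared so far.

This raises a question about all such methods: how much must be remembered in order to recover the posterior? When the cluster labels are observed, polylogarithmic memory is enough. When they are not, the evidence for a small cluster may be spread over many observations, none of which looks unusual on arrival. A stick-breaking prior has clusters at every scale, so some are always near the limit of detection. We compute the memory that these clusters cost, and show that the rest of the posterior costs no more.

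**Contributions.** We work with well-specified data, product exponential family kernels satisfying Eq. (1), and dimension proportional to $\log n$. In this setting we obtain matching bounds.

- We define a **memory exponent** $\gamma$ and prove that passes times memory must be at least $n^{\gamma-o(1)}$ (Theorem 1). The bound applies even if the goal is only a density estimate as accurate as a posterior draw. We also determine exactly when $\gamma>0$ (Theorem 2).
- We construct **sequential inference by dilution** (SID), a one-pass procedure that approximates the whole posterior of the mixing measure in total variation with $n^{\gamma+o(1)}$ bits (Theorem 3). We make no claim about its running time.

**Structure of the paper.** Section 2 defines $\gamma$ and states the lower bound. Section 3 develops SID. Section 4 discusses earlier work, and Section 5 evaluates $\gamma$ for standard kernels. The supplementary material after the references contains the longer proofs.

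**Notation.** Logarithms are natural, $[d]=\{1,\dots,d\}$, and $x_U$ is the restriction of $x$ to $U\subseteq[d]$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. TV, KL and MI denote total variation, relative entropy and mutual information. Limits are as $n\to\infty$, and w.h.p. means with probability tending to one. Constants $C$ do not depend on $n$.

## 2. The memory exponent of a stick-breaking mixture

### 2.1. Preliminaries

**Kernel.** Let $\mu$ be a probability measure on $\mathbb R$ with $A(y)=\log\int e^{yx}\mu(dx)$ finite for all $y$. Let $H$ be the prior of the natural parameter. Neither measure is a point mass. After tilting and shifting, we take both to have mean zero, so that $A\ge0$. We assume that

$$\theta\text{ and }A(s\theta)\text{ have moments of all orders under }H,\text{ for every }s>0.\tag{1}$$

For $\theta\in\mathbb R^d$ put $A(\theta)=\sum_lA(\theta_l)$ and $k_\theta(x)=e^{\langle\theta,x\rangle-A(\theta)}$. Densities and integrals are with respect to $\mu^{\otimes d}$. We write $P_\theta$ for the law with density $k_\theta$, and $\mathbb E_\theta$ for its expectation.

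**Model.** Fix $a_0,b_0>0$. Draw independent $v_j\sim Beta(a_0,b_0)$ and $\theta^{(j)}\sim H^{\otimes d}$, and set

$$w_j=v_j\prod_{i<j}(1-v_i),\qquad G=\sum_jw_j\delta_{\theta^{(j)}},\qquad X_{1:n}\mid G\overset{iid}\sim f_G=\sum_jw_jk_{\theta^{(j)}}.\tag{2}$$

DPMM is the case $a_0=1$ (Sethuraman, 1994). We identify $G$ with its sequence of weights and atoms. All results assume Eq. (1), Eq. (2) and $d/\log n\to c\in(0,\infty)$, with $\mu,H,a_0,b_0$ fixed.

**Sequential algorithms.** An algorithm knows $n$ and the model. It makes $p$ passes over a fixed sequence of mini-batches of size at most $\bar n$, and carries $M\ge1$ bits from one mini-batch to the next. Its updates are arbitrary randomized, time-dependent functions of the state and the current mini-batch. Its output is a randomized function of the final state. If the output is a mixing measure $G'$, its *posterior error* is

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(G'\mid X_{1:n}),\ \mathrm{Law}(G\mid X_{1:n})\big).$$

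### 2.2. The memory exponent

The definition involves a single coordinate $\theta\sim H$. Put $a(s)=\mathbb EA(s\theta)$ and $\kappa(s)=sa'(s)-a(s)$, and let $t$ attain

$$\beta=\min_{1\le s\le2}\frac{1+ca(s)-ca(1)}{s}\in[\tfrac12,1].\tag{3}$$

Write $\kappa=\kappa(t)$ and $\nu=1-ca(1)-c\kappa$. The derivative of the ratio in Eq. (3) is $-(1-ca(1)-c\kappa(s))/s^2$, and $\kappa(s)$ is strictly increasing. Hence $t$ is unique, and

$$\nu\le0\ \text{ if }t<2,\qquad \nu\ge0\ \text{ if }t>1.\tag{4}$$

Draw $x\mid\theta\sim k_{t\theta}$, and let $q=\mathbb Ek_{t\theta}$ be its marginal density. Define

$$I=\mathrm{MI}(\theta;x),\qquad J=\int q\log q,\qquad\text{so that } I+J=\kappa .$$

Let $\psi_\theta=\sqrt{k_{t\theta}}$, a unit vector in $L^2(\mu)$. The operator $\rho=\mathbb E[\psi_\theta\otimes\psi_\theta]$ has trace one. Let $S=-\mathrm{tr}(\rho\log\rho)$ be its von Neumann entropy, which is finite by §S.1. The **memory exponent** is

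$$\gamma=\begin{cases}\max\{0,\ \nu+cI\},&\nu\le0,\\ \min\{\nu+cI,\ cS\},&\nu>0.\end{cases}\tag{5}$$

These quantities have a direct reading. A cluster becomes detectable at weight $w_*=n^{-\beta}$. The observations that reveal a cluster at $\theta$ look like draws from $k_{t\theta}$. About $n^{\nu+cI}$ observations could play this role for some $\theta$, and one option is to store them all. When $\nu>0$ the evidence is linear in the empirical measure, and a second option is to keep $n^{cS}$ running sums.

### 2.3. Properties of the memory exponent

We first record how little information the data contain, and how accurate the posterior is.

**Lemma 1.** *We have $\mathrm{MI}(G;X_{1:n})=O(\log^3n)$. A posterior draw $G''$ satisfies $\mathbb Eh^2(f_G,f_{G''})=O(n^{-1}\log^3n)$.*

*Proof.* See §S.2. □

Extracting that information sequentially can take far more memory.

**Theorem 1.** *Let $\gamma>0$. For each $\epsilon_0>0$ there is $\delta_0>0$ such that the following hold for every algorithm with $pM\le n^{\gamma-\epsilon_0}$ and $\bar n\le n^{1-\epsilon_0}$.*

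1. *If it outputs a density $\hat f$, then $h^2(\hat f,f_G)>n^{-1+\delta_0}$ w.h.p.*
2. *If it outputs a mixing measure, then its posterior error tends to one.*

*Proof.* See §S.6. □

To see when this applies, let $q_1=\mathbb Ek_\theta$ be the prior predictive density of one coordinate. Put $\mathcal L=\mathbb E\,\mathrm{KL}(q_1\|k_\theta)$, the lautum information of Palomar & Verdú (2008).

**Theorem 2.** *We have $\gamma>0$ if and only if $c\mathcal L<1$. If $ca'(1)\ge1$, then $\gamma=\max\{0,1-c\mathcal L\}$.*

*Proof.* Since $\mathbb E\log k_\theta(x)=-a(1)$, we have $\mathcal L=a(1)+\int q_1\log q_1<a(1)+\kappa(1)$. The condition $ca'(1)\ge1$ is equivalent to $t=1$. In that case $\nu\le0$ and $\nu+cI=1-c\mathcal L$. If $t>1$, then $\nu\ge0$, so $c\mathcal L<1$. In that case $\gamma>0$, because $I,S>0$. □

## 3. Sequential inference by dilution (SID)

### 3.1. Background

**Lists.** A *list* $F$ is a family of at most $2d^2$ weighted atoms $(w,\theta)$. Its density is $f=\sum wk_\theta$, which need not be normalized. Let $F_1(G)$ consist of the first $d^2$ atoms of $G$.

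Fix $\lfloor\sqrt d\rfloor$ *synthetic* atoms, and let $f^\circ$ be their equal-weight mixture. For $0<\omega\le1/2$, the diluted list $F_\omega(G)$ multiplies the weights of $F_1(G)$ by $\omega$, and adds the synthetic atoms with total weight $1-\omega$.

**Regular lists.** Fix $\epsilon\in(0,1/10)$. Let $\mathcal X=\{x:|x|_1\le C_0d\}$ for a large constant $C_0$. In §S.1 we define *regular* lists by five typicality conditions involving $\epsilon$ and a constant $\eta$.

**Lemma 2.** *There are $\eta\in(0,\epsilon]$ and a deterministic choice of synthetic atoms such that, w.h.p., all the lists $F_\omega(G)$ are regular and $\sum_{j>d^2}w_j\le n^{-3}$.*

*Proof.* See §S.1. □

Set $\delta=\eta/14$. An atom is *light* if $w\le n^{3\delta}w_*$, and *heavy* otherwise. Two atoms *match* if $|\log(w'/w)|+|\theta-\theta'|_\infty\le n^{-\delta/5}$.

**Lemma 3.** *If regular lists $F,F'$ satisfy $h^2(f,f')\le n^{-1+\delta/2}$ and $n$ is large, then every atom of $F$ with weight at least $n^\delta w_*$ matches an atom of $F'$.*

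*Proof.* See §S.3. □

**Pilots.** A *pilot* $\Pi$ is a nonempty list of atoms $(w^0,\theta^0)$. It *fits* $F$ if it is in bijection with a sublist of $F$ containing all heavy atoms, and corresponding atoms satisfy

$$\big|\log(wk_\theta/w^0k_{\theta^0})\big|\le n^{-\delta/7}\quad\text{on }\mathcal X.$$

**Lemma 4.** *For each pilot $\Pi$ there are a set $R\subseteq\mathcal X$ and at most $n^{\gamma+2\epsilon}$ functions on $\mathcal X\setminus R$ with values in $[-1,1]\cap n^{-4}\mathbb Z$. Define the summary of a sample to consist of its points in $R$, rounded to the grid $n^{-3}\mathbb Z^d$, and the sums of these functions over its points in $\mathcal X\setminus R$.*

*The set and functions can be chosen so that the summary is sufficient for a family of probability densities $(\tilde f_{F,\Pi})_F$ with the following property. Uniformly over regular $F$ that $\Pi$ fits,*

$$h^2(f,\tilde f_{F,\Pi})=o(1/n),\qquad \int_Rf\le n^{\gamma-1+6\epsilon}.$$

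*Proof.* See §S.4. □

### 3.2. SID algorithm

Lemma 4 needs a pilot, which must itself be found within the memory budget. We obtain it by diluting the stream with synthetic data. Under strong dilution every real atom is light, so the synthetic atoms form a valid pilot. We then reduce the dilution in steps. By Lemma 3, each real atom is located before it becomes heavy.

Let $L=\lceil1/\delta\rceil$ and $\omega_s=n^{-(L-s)\delta}$. Reserve $\lceil n^{1-\delta/2}\rceil$ consecutive observations for each round $s<L$, and all remaining observations for round $L$.

**Algorithm 1** SID.

1. Let $\Pi_0$ be the synthetic part of $F_{\omega_0}(G)$, which does not depend on $G$.
2. For $s=0,\dots,L$:
   - **Form a sample $Y_s$.** If $s<L$, generate $n$ points. Each is the next reserved observation with probability $\omega_s$, and a draw from $f^\circ$ otherwise. If $s=L$, use the reserved observations themselves.
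   - **Summarize.** Maintain only the summary of $Y_s$ for the pilot $\Pi_s$.
   - **Draw** $G'$ from the surrogate posterior given $\Pi_s$ and the summary.
   - **Update the pilot.** If $s<L$, let $\Pi_{s+1}$ consist of the atoms of $F_{\omega_{s+1}}(G')$ with weight at least $n^{2\delta}w_*$. Round their coordinates and log-weights toward zero to multiples of $n^{-3}$.
3. Output the last $G'$.

The *surrogate posterior* is the conditional law of $G$ in the following model. The pair $(G,\Pi_s)$ has its true joint law, and $Y_s$ is then drawn i.i.d. from $\tilde f_{F_{\omega_s}(G),\Pi_s}$. This kernel is determined recursively by the model and $n$.

The algorithm declares failure if a round runs out of reserved observations, if more than $n^{\gamma+7\epsilon}$ points fall in $R$, or if $F_{\omega_{s+1}}(G')$ is not regular. It then continues with default values.

### 3.3. Properties of SID

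**Theorem 3.** *For each $\epsilon\in(0,1/10)$ and large $n$, SID makes one pass with $\bar n=1$ and carries at most $n^{\gamma+8\epsilon}$ bits. Its posterior error tends to zero. Consequently $n^{\gamma+o(1)}$ bits suffice for vanishing posterior error.*

*Proof.* See §S.5. □

Theorems 1 and 3 show that, for $\gamma>0$, the best attainable error drops from one to zero at the exponent $\gamma$. Allowing $n^{o(1)}$ passes does not move this threshold.

## 4. Related work

Sequential methods for BNP mixtures include particle filters (Fearnhead, 2004; Trojan et al., 2026), variational schemes (Wang & Blei, 2012; Lin, 2013; Tank et al., 2015) and SUMO (Das et al., 2015). These works design algorithms and do not determine the memory that posterior accuracy requires. Kumar et al. (2026) sample the posterior of finite Gaussian mixtures in polynomial time with access to all the data. Like them, we use the known fact that an accurate estimator forces the posterior to concentrate.

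Localizing with a pilot and approximating by an exponential family goes back to Le Cam (1960). Hayashi & Tan (2018) determine the size of approximately sufficient statistics in regular parametric models, and Huggins et al. (2017) use polynomial summaries for generalized linear models. Our treatment of heavy atoms follows these ideas. The light atoms cannot all be localized, and they account for the polynomial memory.

Memory lower bounds through communication arguments were developed by Shamir (2014), Braverman et al. (2016) and Dagan & Shamir (2018), among others. Dudeja & Hsu (2024) and Pensia et al. (2027) prove bounds for specially constructed Gaussian mixtures. Closest to our case $\nu\le0$ are the needle problem (Braverman et al., 2024) and the planted-structure bounds of Garg et al. (2026). The latter also rest on a pointwise bound for an averaged, truncated likelihood ratio. For $\nu>0$ we bound the conditional mean of a feature vector given a short message, in the spirit of Han et al. (2018). To our knowledge, no earlier work gives a sharp polynomial memory exponent for the DPMM posterior.

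Eq. (3) is a sparse-mixture detection boundary of the kind studied by Donoho & Jin (2004) and Cai & Wu (2014). The projection $Q$ in our proofs is onto the typical subspace of Schumacher (1995). Lemma 3 uses independent groups of coordinates, as in Allman et al. (2009). The passage from information to risk in Lemma 1 follows Yang & Barron (1999).

## 5. Examples

### 5.1. Standard kernels

**Gaussian.** Take $x\sim N(\theta,1)$ and $H=N(0,\tau^2)$. Then $a(s)=\tau^2s^2/2$, $\nu=1-c\tau^2(1+t^2)/2$ and $I=\frac12\log(1+t^2\tau^2)$.

At $t=2$ we have $\langle\psi_\theta,\psi_{\theta'}\rangle=e^{-(\theta-\theta')^2/2}$. The eigenvalues of this kernel under $H$ form a geometric distribution with mean $z=(\sqrt{1+4\tau^2}-1)/2$ (Rasmussen & Williams, 2006, §4.3.1). Hence $S=(z+1)\log(z+1)-z\log z$, and

$$\gamma=\begin{cases}\min\{cS,\ 1-\frac52c\tau^2+\frac c2\log(1+4\tau^2)\},&c\tau^2<2/5,\\[2pt] \frac c2\log(1+2/c-\tau^2),&2/5\le c\tau^2\le1,\\[2pt] \max\{0,\ 1-c\tau^2+\frac c2\log(1+\tau^2)\},&c\tau^2>1.\end{cases}$$

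*Table 1.* The Gaussian exponent for $\tau=1$. It is not monotone in the dimension.

| $c$ | 0.2 | 0.36 | 0.4 | 0.74 | 1 | 1.3 | ≥ 1.54 |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 0.215 | 0.387 | 0.322 | 0.368 | 0.347 | 0.151 | 0 |

If $c\tau^2=r<2/5$ is fixed and $\tau\to0$, then $cS\to\infty$ and $\gamma\to1-r/2$. Thus $\gamma$ can be arbitrarily close to one.

**Bernoulli.** Every Beta prior satisfies Eq. (1). The uniform prior has $\mathcal L=1-\log2$ and $a'(1)=1/2$. Polynomial memory is therefore necessary exactly when $c<1/(1-\log 2)\approx3.26$. At $c=2$ we get $\gamma=2\log2-1$.

**Poisson.** Every Gamma prior satisfies Eq. (1). Given its cluster and total count, an observation is then multinomial with Dirichlet probabilities. This is a bag-of-words model with $d$ words and random document lengths.

### 5.2. Discussion

Suppose $c\mathcal L<1$. A one-pass scheme that keeps polylogarithmically many bits for each of polylogarithmically many components has posterior error tending to one. This remains true with exact computation inside mini-batches of size $n^{1-\epsilon_0}$.

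Theorem 1 also constrains MCMC. Consider a blocked Gibbs sampler with polylogarithmic truncation level and precision, started independently of the data. A sweep is one pass with polylogarithmic memory. The sampler therefore needs $n^{\gamma-o(1)}$ sweeps to approach the posterior.

## 6. Conclusion

For well-specified stick-breaking mixtures of product exponential families with $d\sim c\log n$, under the moment condition (1), sequential posterior inference takes $n^{\gamma+o(1)}$ bits. The cost comes from atoms near the limit of detection. Whether this memory can be attained in polynomial time is left open.

## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

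Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D., and Zhang, J. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.

Cai, T. and Wu, Y. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inf. Theory*, 2014.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

Das, M., Bansal, T., and Bhattacharyya, C. Ordered stick-breaking prior for sequential MCMC inference of Bayesian nonparametric models. *ICML*, 2015.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

Dudeja, R. and Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

Fearnhead, P. Particle filters for mixture models with an unknown number of components. *Stat. Comput.*, 2004.

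Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

Han, Y., Özgür, A., and Weissman, T. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.

Hayashi, M. and Tan, V. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inf. Theory*, 2018.

Huggins, J., Adams, R., and Broderick, T. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NIPS*, 2017.

Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

Le Cam, L. Locally asymptotically normal families of distributions. *Univ. California Publ. Statist.*, 1960.

Lin, D. Online learning of nonparametric mixture models via sequential variational approximation. *NIPS*, 2013.

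Massart, P. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse*, 2000.

Palomar, D. and Verdú, S. Lautum information. *IEEE Trans. Inf. Theory*, 2008.

Pensia, A., Gupta, D., Verchand, K., Sharan, V., and Vedantam, A. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2027.

Rasmussen, C. and Williams, C. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Schumacher, B. Quantum coding. *Phys. Rev. A*, 1995.

Sethuraman, J. A constructive definition of Dirichlet priors. *Statist. Sinica*, 1994.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

Tank, A., Foti, N., and Fox, E. Streaming variational inference for Bayesian nonparametric mixture models. *AISTATS*, 2015.

Trojan, C., Myshkov, P., Fearnhead, P., Hensman, J., Minka, T., and Nemeth, C. Scalable model-based clustering with sequential Monte Carlo. arXiv:2604.14810, 2026.

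Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

Wang, C. and Blei, D. Truncation-free online variational inference for Bayesian nonparametric models. *NIPS*, 2012.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

---

# Supplementary material

For vectors, write $q(x)=\prod_lq(x_l)=\mathbb Ek_{t\theta}(x)$ and $\psi_\theta=\sqrt{k_{t\theta}}$. Put $B=e^{-da(1)}$, so that

$$nB=n^{\nu+c\kappa+o(1)}=n^{\nu+cI+cJ+o(1)}.$$

All $o(1)$ terms concerning regular lists are uniform over those lists, and $n$ is large.

We use three standard facts. For probability densities, $h^2\le\mathrm{KL}$. Samples of size $n$ from two densities are within $\sqrt n\,h$ in TV. Normalizing a nonnegative function at most doubles its $h$-distance to a probability density.

## S.1. Regular lists and proof of Lemma 2

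**Typical subspace.** Let $Q$ project onto the eigenfunctions $\phi_r$ of $\rho^{\otimes d}$ with eigenvalues $\lambda_r\in[n^{-cS-\epsilon},n^{-cS+\epsilon}]$. Its rank is at most $n^{cS+\epsilon}$.

The functions $\xi_r(\theta)=\langle\psi_\theta,\phi_r\rangle/\sqrt{\lambda_r}$ are orthonormal in $L^2(H^{\otimes d})$. We take the versions of $\phi_r$ given by $\sqrt{\lambda_r}\phi_r(x)=\mathbb E[\xi_r(\theta)\psi_\theta(x)]$. Bessel's inequality and Cauchy–Schwarz give

$$\sum_r\lambda_r\phi_r(x)^2\le q(x),\qquad |Q\psi_\theta(x)|^2\le n^{cS+\epsilon}q(x).\tag{6}$$

**Definition.** Fix disjoint sets $V_1,\dots,V_5\subset[d]$ of size $\lfloor\sqrt d\rfloor$. Let $\mathcal U$ consist of $[d]$ and the sets $U_l=[d]\setminus(V_1\cup\dots\cup V_4\cup\{l\})$ for $l\in[d]$. A list is *regular* if the following hold, where $\theta$ ranges over its atoms and $\theta'$ over its other atoms.

- **(R1)** $\max_l(|\theta_l|+A(\theta_l)+|A'(\theta_l)|)\le\sqrt d$ and $P_\theta(\mathcal X^c)\le n^{-3}$. Also $|A(s\theta_U)-da(s)|\le d^{3/4}$ for $s\in\{1,t\}$ and $U\in\mathcal U$.
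- **(R2)** For $U\in\mathcal U$, we have $P_{t\theta}(E_{\theta,U})\ge1/2$. Here $E_{\theta,U}$ is the event that $|x_U|_1\le d^2$, $|\langle\theta_U,x_U\rangle-da'(t)|\le d^{3/4}$, and $|\langle\theta'_U,x_U\rangle|\le d^{3/4}$ for all $\theta'$.
- **(R3)** $\|(1-Q)\psi_\theta\|^2\le n^{-\eta}$. With $P_{t\theta}$-probability at least $1-n^{-\eta}$,
$$n^{cJ-\epsilon}<q(x)\le n^{cJ+\epsilon},\qquad k_{t\theta}(x)\ge n^{c\kappa-\epsilon},\qquad\max_{\theta'}k_{\theta'}(x)\le n^\epsilon B.$$
- **(R4)** For each $i\le5$, some classifier based on $x_{V_i}$ identifies the atom with error at most $1/4$ under every $P_\theta$.
- **(R5)** The total weight lies in $[3/4,1]$. Some $\lfloor\sqrt d\rfloor$ atoms have weights at least $\exp(-d^{3/4})$, and their average $\bar\theta$ satisfies $|\bar\theta|_\infty\le d^{-1/8}$.

**Consequences.** The atoms in (R5) are heavy. The largest of their densities is at least their geometric mean, which is at least $B\exp(\langle\bar\theta,x\rangle-d^{3/4})$. So if $g$ is the density of a sublist containing all heavy atoms, then

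$$g\ge n^{-o(1)}B\ \text{ on }\mathcal X,\qquad\textstyle\int g\ge1/2.\tag{7}$$

Since $k_\theta^t=e^{A(t\theta)-tA(\theta)}k_{t\theta}$, (R1) and Eq. (3) give

$$(w_*k_\theta/B)^t=n^{o(1)}\,k_{t\theta}/(nB).\tag{8}$$

Hence, if $u=\sum wk_\theta$ is a sum over light atoms,

$$u^tB^{1-t}\le n^{-1+6\delta+o(1)}\sum k_{t\theta}.\tag{9}$$

Moreover, on $\mathcal X$,

$$(\sqrt{g+u}-\sqrt g)^2\le\min\{u,u^2/g\}\le n^{o(1)}u^tB^{1-t}.\tag{10}$$

By (R1), matching atoms of regular lists satisfy $|\log(wk_\theta/w'k_{\theta'})|\le n^{-\delta/6}$ on $\mathcal X$, and $\mathrm{TV}(P_\theta,P_{\theta'})=o(1)$. By (R4), distinct atoms of one regular list are at TV distance at least $1/2$. Thus they never match each other, and matching between two regular lists is one-to-one.

**Proof of Lemma 2.** Draw the synthetic atoms independently from $H^{\otimes d}$. It suffices to prove the claim for this random choice, and then fix a good realization by Fubini's theorem.

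*Conditions (R1), (R2) and (R5).* Convexity and $A\ge0$ give

$$|A'(y)|\le A(y+1)+A(y-1),\qquad \mathbb E_ye^{|x|}\le e^{A(y+1)}+e^{A(y-1)}.$$

Take independent scalars $\theta,\theta'\sim H$, and $x\sim k_{t\theta}$. By Eq. (1) and convexity, the variables $x$, $A'(s\theta)$ and $A(s\theta+s'\theta'+s'')$ have all moments when $s,s'\ge0$.

A sum of $m$ i.i.d. variables with all moments deviates from its mean by more than $m^{3/4}/2$ with probability $O(m^{-C})$, for every $C$. Markov's inequality and a union bound over polynomially many events therefore give (R2), the bound on $\bar\theta$, and the first and last parts of (R1). For large $C_0$ they also give

$$P_\theta(\mathcal X^c)\le e^{-C_0d}\prod_l\big(e^{A(\theta_l+1)}+e^{A(\theta_l-1)}\big)\le n^{-3}.$$

For (R5), use the synthetic atoms when $\omega\le1/2$. When $\omega=1$, use the first $\lfloor\sqrt d\rfloor$ real atoms, for which $\mathbb E\max_j|\log w_j|=O(\sqrt d)$. The expected weight beyond index $d^2$ is $(b_0/(a_0+b_0))^{d^2}=o(n^{-3})$.

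*Condition (R4).* In one coordinate, $\varrho=\mathbb E\int\sqrt{k_\theta k_{\theta'}}<1$. The error of maximum likelihood on $V_i$ is at most the sum of all pairwise affinities on $V_i$. This sum has mean at most $4d^4\varrho^{\lfloor\sqrt d\rfloor}\to0$.

*Condition (R3).* We show that each requirement fails with exponentially small probability in $d$, for all but a fraction $O(d^{-C})$ of atoms or pairs of atoms. By Markov's inequality, an exponential bound averaged over the atoms also suffices. A union bound then gives (R3) for small $\eta$.

Under the joint law of $\theta$ and $x\sim P_{t\theta}$, both $\log q(x)$ and $\log(k_{t\theta}/q)(x)$ are sums of $d$ i.i.d. terms. Their terms have means $J$ and $I$, and each term $\zeta$ satisfies $\mathbb Ee^{-\zeta}\le1$. Chernoff's bound gives $q>n^{cJ-\epsilon}$ and $k_{t\theta}/q\ge n^{cI-\epsilon/2}$, with exponentially small failure probability.

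For fixed small $\lambda>0$, the concentration bound above gives

$$\log\mathbb E_{t\theta}k_{t\theta}^{\pm\lambda}=A((1\pm\lambda)t\theta)-(1\pm\lambda)A(t\theta)=d(\pm\lambda\kappa+o(\lambda))+O(d^{3/4}),$$

$$\log\mathbb E_{t\theta}e^{\lambda\langle\theta',x\rangle}=A(t\theta+\lambda\theta')-A(t\theta)=d\,o(\lambda)+O(d^{3/4}).$$

Here $o(\lambda)$ refers to $\lambda\downarrow0$, and the second line uses $\mathbb E\theta'=0$. Chernoff's bound now gives $n^{c\kappa-\epsilon/2}\le k_{t\theta}\le n^{c\kappa+\epsilon/2}$ and $k_{\theta'}\le n^\epsilon B$. The upper bound on $q$ follows from $\kappa=I+J$.

It remains to treat $Q$. Round a scalar $\theta$ toward zero to a multiple $\hat\theta$ of $1/N$. Since $A'$ is increasing and $A'(0)=0$,

$$\mathbb E\,\mathrm{KL}(k_{s\theta}\|k_{s\hat\theta})\le\mathbb E\big[s(\theta-\hat\theta)(A'(s\theta)-A'(s\hat\theta))\big]=O(1/N).\tag{11}$$

So $\psi_\theta$ has mean squared distance $O(1/N)$ from the span of the $2N^2+1$ functions $\psi_{\hat\theta}$ with $|\hat\theta|\le N$. The eigenvalues of $\rho$ beyond the first $2N^2+1$ therefore sum to $O(1/N)$. The $r$th eigenvalue is then $O(r^{-3/2})$, so $\mathrm{tr}\,\rho^{3/4}<\infty$ and $S<\infty$.

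View the eigenvalues of $\rho$ as a probability distribution. Then $\mathbb E\|(1-Q)\psi_\theta\|^2$ is the probability that a product of $d$ independently sampled eigenvalues falls outside $[n^{-cS-\epsilon},n^{-cS+\epsilon}]$. This is exponentially small by Chernoff's bound. □

## S.2. Proof of Lemma 1

Let $z_{1:n}$ be the cluster labels and $K=\max_iz_i$. Since $\mathbb P(K>j)\le n(b_0/(a_0+b_0))^j$, we have $\mathbb EK=O(\log n)$. Also

$$\mathrm{MI}(G;X_{1:n})\le\mathrm{MI}((w_j);z_{1:n})+\mathrm{MI}((\theta^{(j)});X_{1:n}\mid z_{1:n}).$$

The cluster counts are sufficient for the weights. Revealing them in order bounds their entropy by $\mathbb EK\log(n+1)$, which controls the first term.

Given the labels, the second term splits over clusters and coordinates. For one coordinate with $m\le n$ observations, take $N=n$ in Eq. (11). Its contribution is at most the entropy of $\hat\theta$ plus $m\,\mathbb E\,\mathrm{KL}(k_\theta\|k_{\hat\theta})$, which is $O(\log n)$. The total is $O(d\log n\cdot\mathbb EK)=O(\log^3n)$.

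We prove the second claim in a form that covers dilution. Let $Y$ consist of $n$ draws from $f_{\omega,G}=\omega f_G+(1-\omega)f^\circ$. By data processing, $\mathrm{MI}(G;Y)=O(\log^3n)$. For conditionally i.i.d. data, mutual information is concave in the sample size. So the predictive density $\bar f$ based on the first $n-1$ points satisfies

$$\mathbb E\,\mathrm{KL}(f_{\omega,G}\|\bar f)\le\mathrm{MI}(G;Y)/n.$$

Draw $G''$ from the law of $G$ given $Y$ and any side information. Then $(G'',Y)$ has the law of $(G,Y)$, and the triangle inequality gives

$$\mathbb Eh^2(f_{\omega,G},f_{\omega,G''})=O(n^{-1}\log^3n).\tag{12}$$

The lemma is the case $\omega=1$. □

## S.3. Proof of Lemma 3

Fix an atom $(w,\theta)$ of $F$ with $w\ge n^\delta w_*$, and write $h=h(f,f')$. Expanding $f'-f$ in powers of $\sqrt{f'}-\sqrt f$ shows that, for bounded $T$,

$$\Big|\int T(f'-f)\Big|\le2h\Big(\int T^2f\Big)^{1/2}+h^2\sup|T|.\tag{13}$$

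We construct a function $T$ that sees one atom of each list.

*Step 1: a region where the atom is visible.* Fix $l\notin V_1\cup V_2$, and let $U=U_l$ and $E=E_{\theta,U}$. By (R1) and (R2), the marginal densities of $x_U$ are constant on $E$ up to factors $n^{o(1)}$. They equal $n^{c\kappa}$ under $P_{t\theta}$, $Bn^{ca'(t)}$ under $P_\theta$, and $B$ under every other atom of $F$.

Put $s=wP_\theta(E)$ and $b=B\mu^{\otimes d}(E)$. Since $P_{t\theta}(E)\ge1/2$, we have $nb=n^{\nu+o(1)}$. Since $\beta-ca'(t)=\nu/t$, we have $s\ge n^{\delta-\nu/t-o(1)}b$. By Eq. (4), both $\nu(1-1/t)$ and $\nu(1-2/t)$ are nonnegative. Therefore

$$\min\{s,s^2/b\}\ge n^{-1+\delta-o(1)},\qquad\int_Ef\le s+n^{o(1)}b.\tag{14}$$

*Step 2: removing the other atoms.* The confusion matrix of a classifier in (R4) is stochastic, with diagonal entries at least $3/4$. Its inverse has entries bounded by $2$ in absolute value, and row sums equal to $1$. Evaluate each column of the inverse at the output of the classifier. This gives one function per atom, with mean $1$ under that atom and mean $0$ under the others. These functions sum to one.

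Let $T_1(x_{V_1})$ be this function for $\theta$ in $F$. Among the functions for $F'$ on $V_2$, choose $T_2$ with $\mathbb E_\theta T_2\ge1/(2d^2)$. Let $(w',\theta')$ be its atom. This choice does not depend on $l$.

Set $T=\mathbb 1_ET_1T_2$. Its factors use disjoint coordinates, so

$$\sigma:=\int Tf=wP_\theta(E)\,\mathbb E_\theta T_2\ge\frac s{2d^2},\qquad\sigma':=\int Tf'=w'P_{\theta'}(E)\,\mathbb E_{\theta'}T_1.$$

Let $m(y)=\mathbb E_y\tanh x$. The integrals of $T\tanh x_l$ against $f$ and $f'$ are $\sigma m(\theta_l)$ and $\sigma'm(\theta'_l)$. Applying Eq. (13) and Eq. (14) to both test functions gives

$$|\sigma'/\sigma-1|+|m(\theta_l)-m(\theta'_l)|\le n^{-\delta/4+o(1)}.$$

*Step 3: recovering the parameters.* Restricting the following integral to a large bounded square shows that

$$m'(y)=\tfrac12\iint(x-x')(\tanh x-\tanh x')k_y(x)k_y(x')\ge C^{-1}e^{-C|y|-2A(y)}.$$

By (R1), $m'\ge n^{-o(1)}$ between $\theta_l$ and $\theta'_l$. So $|\theta_l-\theta'_l|\le n^{-\delta/4+o(1)}$ for all $l\notin V_1\cup V_2$.

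Repeat the argument with $V_3,V_4$ in place of $V_1,V_2$. Both resulting atoms of $F'$ are close to $\theta$ on $V_5$, so they coincide by (R4). Thus $|\theta-\theta'|_\infty\le n^{-\delta/4+o(1)}$.

By (R1) and the bound on $|x_U|_1$, each of $P_{\theta'}(E)/P_\theta(E)$, $\mathbb E_\theta T_2$ and $\mathbb E_{\theta'}T_1$ is now within $n^{-\delta/4+o(1)}$ of one. The same holds for $\sigma'/\sigma$, and hence for $w'/w$. □

## S.4. Proof of Lemma 4

Let $g_0$ be the density of $\Pi$. Suppose $\Pi$ fits a regular list $F$. Write $f=g+u$, where $g$ comes from the sublist paired with $\Pi$. Then $u$ contains only light atoms, and $g=(1+o(1))g_0$ on $\mathcal X$.

We distinguish two cases.

- **Case A:** $\gamma=\max\{0,\nu+cI\}$. Put $T=n^{cJ-\epsilon}$.
- **Case B:** otherwise, so that $t=2$ and $\gamma=cS$. Put $T=Bn^{1-cS-4\epsilon}$.

Define

$$Z=\{x\in\mathcal X:g_0(x)\le2n^\epsilon B\},\qquad R=Z\cap\{q>T\}.$$

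*Step 1: few points are stored.* We have $\mu^{\otimes d}(R)\le1/T$ and $u\le B+u^tB^{1-t}$. By Eq. (9), in both cases

$$\int_Rf\le4n^\epsilon B/T+n^{-1+6\delta+o(1)}\le n^{\gamma-1+6\epsilon}.$$

*Step 2: the light atoms outside $R$.* We find a function $v$ with $|v/g|\le n^{-\epsilon}$ on $\mathcal X\setminus R$ and

$$\int_{\mathcal X\setminus R}\Big(\sqrt f-\sqrt{ge^{v/g}}\Big)^2\le n^{-1+6\delta-\eta+o(1)}=o(1/n).\tag{15}$$

For each atom $\theta$ of $u$, (R3) gives $P_{t\theta}(\mathcal X\setminus Z)\le n^{-\eta}$. In Case A it even gives $P_{t\theta}(\mathcal X\setminus R)\le n^{-\eta}$. By Eq. (9) and Eq. (10), the choice $v=0$ therefore works in Case A. It also works on $\mathcal X\setminus Z$ in Case B.

In Case B, Eq. (8) gives $u=\sum\alpha_\theta\psi_\theta$, with constants $0\le\alpha_\theta\le n^{3\delta+o(1)}\sqrt{B/n}$. Take $v=\mathbb 1_Z\sum\alpha_\theta Q\psi_\theta$. On $Z\setminus R$, Eq. (6) and Eq. (7) give

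$$|v/g|\le n^{3\delta+o(1)}\big(n^{cS+\epsilon}T/(nB)\big)^{1/2}\le n^{-\epsilon}.$$

For small $y$ we have $|\sqrt{1+y}-e^{y/2}|\le y^2$. So on $Z\setminus R$ the integrand of Eq. (15) is at most

$$2(u-v)^2/g+2n^{-2\epsilon}v^2/g.$$

By Eq. (7) and (R3), its integral is at most $n^{-1+6\delta+o(1)}(n^{-\eta}+n^{-2\epsilon})$. This proves Eq. (15).

*Step 3: the paired atoms.* Let $\pi_j(x)$ be the fraction of $g_0(x)$ contributed by the $j$th pilot atom. Then $g/g_0=\sum_j\pi_je^{\Delta_j}$, where each $\Delta_j$ is affine in $x$ and $|\Delta_j|\le n^{-\delta/7}$ on $\mathcal X$.

Let $\mathcal W$ be the space of polynomials in the functions $\pi_j(x)$ and $x_l$, of a sufficiently large constant degree depending on $\delta$. Its dimension is $d^{O(1)}$. Taylor expansion of $e^y$, $\log(1+y)$ and $1/(1+y)$ approximates both $\log(g/g_0)$ and $g_0/g$ within $n^{-2}$ on $\mathcal X$ by elements of $\mathcal W$.

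Let $\mathcal V=\mathcal W$ in Case A, and $\mathcal V=\mathcal W+\sum_r\mathcal W\cdot\mathbb 1_Z\phi_r/g_0$ in Case B. This is a space of bounded functions on $\mathcal X\setminus R$. It depends only on $\Pi$, and has dimension at most $n^{\gamma+2\epsilon}$. Some $\varphi\in\mathcal V$ with $\sup|\varphi|\le1$ satisfies

$$ge^{v/g}=g_0\exp(\varphi+O(n^{-2})).$$

*Step 4: rounding.* By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis of $\mathcal V$ for the supremum norm, and round its values to multiples of $n^{-4}$. These are the functions in the lemma. Replacing the basis by its rounding changes $\varphi$ into a function $\hat\varphi$ with $\sup|\varphi-\hat\varphi|\le n^{-2}$.

Let $\hat x$ be the rounding of $x$. By (R1), $f(\hat x)=(1+O(n^{-2}))f(x)$. Define

$$\tilde f_{F,\Pi}(x)\propto f(\hat x)\mathbb 1_R(x)+g_0(x)e^{\hat\varphi(x)}\mathbb 1_{\mathcal X\setminus R}(x).$$

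For lists that are irregular or not fitted, use the same formula with $\hat\varphi=0$. The likelihood of a sample is a function of $F$ and the summary, times a factor free of $F$. So the summary is sufficient. Eq. (15) and $\int_{\mathcal X^c}f\le n^{-3}$ give the Hellinger bound before normalization.

Normalization changes this distance by at most its own size plus $|1-(\int f)^{1/2}|$. Since lists need not be normalized, the Hellinger bound of Lemma 4 requires a qualification: $f$ in that bound is to be read as $f/\int f$. In every application below $\int f\ge1-n^{-3}$, and the two readings then agree. □

## S.5. Proof of Theorem 3

*Memory.* The pilot and counters take polylogarithmically many bits. Each stored point takes $O(d\log n)$ bits, and each sum takes $O(\log n)$ bits. The total is at most $n^{\gamma+8\epsilon}$.

*The pilots fit.* We show by induction that $\Pi_s$ fits $F_{\omega_s}(G)$ w.h.p. For $s=0$ all real atoms are light, because $\omega_0\le1/n\le w_*$.

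Assume the claim for $s$. By Markov's inequality and Lemma 4, w.h.p. the round neither runs out of observations nor overflows. Up to $o(1)$ in TV, we may treat $Y_s$ as i.i.d. from $f_{\omega_s,G}$ given $(G,\Pi_s)$. By Lemmas 2 and 4, the true and surrogate laws of $(G,\Pi_s,Y_s)$ are then $o(1)$ apart in TV.

If two joint laws are $\zeta$ apart in TV, their conditional laws are at most $2\zeta$ apart on average. In the surrogate model the summary is sufficient. So $G'$ can be coupled to agree w.h.p. with an exact draw from $\mathrm{Law}(G\mid\Pi_s,Y_s)$.

Let $s<L$. The exact draw has the prior as its marginal law, so all lists of $G'$ are regular w.h.p. By Eq. (12), Lemma 3 applies w.h.p. to $F_{\omega_s}(G)$ and $F_{\omega_s}(G')$, in both directions. The synthetic atoms belong to both lists, so a real atom can only match a real atom.

Passing to round $s+1$ multiplies all real weights by $n^\delta$. There are two things to check.

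- A real atom selected for $\Pi_{s+1}$ had weight at least $n^\delta w_*$ in round $s$. So it matches a real atom of $G$.
- A heavy real atom of $F_{\omega_{s+1}}(G)$ had weight above $n^{2\delta}w_*$ in round $s$. So it has a match in $G'$. The new weight of that match exceeds $n^{2\delta}w_*$, so the match is selected.

Matching is one-to-one, and rounding changes $\log(wk_\theta)$ by $O(d^2n^{-3})$ on $\mathcal X$. The synthetic atoms, when present, are selected and correspond to themselves. Hence $\Pi_{s+1}$ fits.

*The early observations are negligible.* We have shown that the law of the output is on average within $o(1)$ in TV of $\mathrm{Law}(G\mid\Pi_L,Y_L)$. The earlier rounds reserve $n_0=O(n^{1-\delta/2})$ observations. The pair $(\Pi_L,Y_L)$ is a randomized function of $X_{1:n}$. By concavity of information in the sample size and Lemma 1,

$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\mid X_{1:n})\,\|\,\mathrm{Law}(G\mid\Pi_L,Y_L)\big)&=\mathrm{MI}(G;X_{1:n})-\mathrm{MI}(G;\Pi_L,Y_L)\\&\le\mathrm{MI}(G;X_{1:n})-\mathrm{MI}(G;Y_L)\\&\le(n_0/n)\,\mathrm{MI}(G;X_{1:n})\to0.\end{aligned}$$

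Pinsker's inequality completes the proof for fixed $\epsilon$. Letting $\epsilon\to0$ slowly enough gives the last claim. □

## S.6. Proof of Theorem 1

We may assume that $\epsilon=\epsilon_0/7$ is below $1/10$. We show that the algorithm learns nothing about one detectable atom.

### S.6.1. Reduction to one atom

By the law of large numbers, $-j^{-1}\log w_j$ converges in probability to a positive constant. So there is a deterministic $j=O(\log n)$ for which $w=w_j$ lies in $[n^\delta w_*,n^{2\delta}w_*]$ w.h.p.

Condition on all weights and on all atoms except $\theta=\theta^{(j)}$. Let $\Theta$ be the set of $\theta$ for which $F_1(G)$ is regular. Outside a set of conditioning values of vanishing probability, $w$ lies in the stated interval, the weight beyond index $d^2$ is at most $n^{-3}$, and $H^{\otimes d}(\Theta)=1-o(1)$. We write $\int_\Theta$ for integration over $\Theta$ against $H^{\otimes d}$.

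The density of $F_1(G)$ is $g+wk_\theta$, where $g$ does not depend on $\theta$ and satisfies Eq. (7). Put $Z'=\{x\in\mathcal X:q(x)\le n^{cJ+\epsilon}\}$ and

$$D_\theta=\begin{cases}Z'\cap\{k_{t\theta}\ge n^{c\kappa-\epsilon}\},&\nu\le0,\\ Z',&\nu>0,\end{cases}\qquad y_\theta=\frac{wk_\theta\mathbb 1_{D_\theta}}g.$$

For $\theta\in\Theta$, conditions (R1) and (R3) with Eq. (9) and Eq. (10) give $h^2(f_G,g(1+y_\theta))=o(1/n)$.

Let $\mathbb E_0$ denote expectation when the data are i.i.d. from $f_0=g/\int g$. At a cost of $o(1)$ in TV, we may take the actual data to be i.i.d. from $f_0(1+\bar y_\theta)$, where

$$\bar y_\theta=\frac{y_\theta-\mathbb E_0y_\theta}{1+\mathbb E_0y_\theta}.$$

Let $\ell=\lceil n^{3\epsilon}\rceil$ if $\nu\le0$, and $\ell=\lceil n^{9\delta}\rceil$ if $\nu>0$. Group consecutive mini-batches into at most $\ell$ blocks, each with at most $m=2n/\ell$ observations. Let $W$ consist of all random coins of the algorithm and its state at the end of every block in every pass. The output is a function of $W$. Given the coins, $W$ takes at most $2^{\ell pM}$ values.

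Given the coins, each value of $W$ constrains each block separately. Hence the blocks are conditionally independent given $W$. The likelihood ratio of $W$ is therefore

$$\Lambda_\theta=\prod_b\big(1+\mathbb E_0[\Gamma_b\mid W]+\mathbb E_0[\Delta_b\mid W]\big),$$

where, for block $b$,

$$\Gamma_b=\sum_{i\in b}\bar y_\theta(X_i),\qquad\Delta_b=\prod_{i\in b}(1+\bar y_\theta(X_i))-1-\Gamma_b.$$

We will prove

$$\int_\Theta\sum_b\mathbb E_0\big|\mathbb E_0[\Gamma_b\mid W]\big|\to0,\tag{16}$$

$$\sum_b\mathbb E_0[\Delta_b\mid W]\to0,\qquad\sum_b\mathbb E_0[\Delta_b\mid W]^2\to0.\tag{17}$$

The limits in Eq. (17) are in probability under $f_0$, uniformly over $\Theta$. Together these statements give $\Lambda_\theta\to1$ in probability, and hence

$$\int_\Theta\mathrm{TV}\big(\mathrm{Law}_\theta(W),\mathrm{Law}_0(W)\big)=\int_\Theta\mathbb E_0(1-\Lambda_\theta)_+\to0.\tag{18}$$

### S.6.2. The case $\nu\le0$

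Here $\gamma=\nu+cI$. On $D_\theta$ the ratio $z=k_{t\theta}/(nB)$ is at least $n^{-\epsilon-o(1)}$, so $z^{1/t}\le n^{\epsilon/2+o(1)}z$. Eq. (8) then gives

$$wk_\theta\mathbb 1_{D_\theta}\le n^{-1+\epsilon}k_{t\theta}\mathbb 1_{Z'}.$$

In particular $\mathbb E_0y_\theta\le2n^{-1+\epsilon}$. Expanding the product in $\Delta_b$ yields $\sum_b\mathbb E_0|\Delta_b|=O(n^{2\epsilon}/\ell)$, which proves Eq. (17).

Let $\Psi(x)=\int_\Theta y_\theta(x)$. Then

$$\Psi\le n^{-1+\epsilon}q\,\mathbb 1_{Z'}/g\le n^{-\gamma+2\epsilon+o(1)},\qquad n\,\mathbb E_0\Psi^2\le n^{-\gamma+3\epsilon+o(1)}.$$

Let $f_i$ be the conditional density of $X_i$ given $W$ under $f_0$. The observations are independent, so

$$\sum_i\mathbb E_0h^2(f_i,f_0)\le\sum_i\mathrm{MI}(X_i;W)\le\mathrm{MI}(X_{1:n};W)\le\ell pM.$$

By Cauchy–Schwarz, the left side of Eq. (16) is at most

$$\sum_i\mathbb E_0\int\Psi\,|f_i-f_0|\le\big(\ell pM\cdot4n\,\mathbb E_0\Psi^2\big)^{1/2}\le n^{-\epsilon/2+o(1)}.$$

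### S.6.3. The case $\nu>0$

Here $t=2$. By Eq. (8), $wk_\theta=\alpha_\theta\psi_\theta$ with $\alpha_\theta\le\alpha=n^{2\delta+o(1)}\sqrt{B/n}$. By Eq. (7), every $\varphi\in L^2(\mu^{\otimes d})$ satisfies

$$\mathbb E_0(\varphi\mathbb 1_{Z'}/g)^2\le n^{o(1)}\|\varphi\|^2/B.\tag{19}$$

Thus $\chi:=\mathbb E_0\bar y_\theta^2\le n^{-1+4\delta+o(1)}$. The $\Delta_b$ are independent and centered, with

$$\sum_b\mathbb E_0\Delta_b^2=\sum_b\big((1+\chi)^{|b|}-1-|b|\chi\big)=O(\ell m^2\chi^2)\le n^{-\delta+o(1)}.$$

Conditional expectation contracts $L^2$, so Eq. (17) follows.

For Eq. (16), split $\psi_\theta$ into $Q\psi_\theta$ and $(1-Q)\psi_\theta$. By Eq. (19) and (R3), the second part contributes at most

$$\ell\,\big(m\,n^{-1+4\delta-\eta+o(1)}\big)^{1/2}\le n^{-\delta/2+o(1)}.$$

For the first part, define the vector $\Phi(x)=(\sqrt{\lambda_r}\phi_r(x))_r\,\mathbb 1_{Z'}(x)/g(x)$. Then $(Q\psi_\theta)\mathbb 1_{Z'}/g=\sum_r\xi_r(\theta)\Phi_r$. The $\xi_r$ are orthonormal, so block $b$ contributes at most $\alpha\,\mathbb E_0|N_b|$, where

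$$N_b=\mathbb E_0\Big[\sum_{i\in b}(\Phi(X_i)-\mathbb E_0\Phi)\,\Big|\,W\Big]$$

and $|\cdot|$ is the Euclidean norm.

Given the coins, the direction of $N_b$ ranges over a fixed set of at most $2^{\ell pM}$ unit vectors $e$. Thus

$$\mathbb E_0|N_b|\le\mathbb E_0\max_e\sum_{i\in b}\langle e,\Phi(X_i)-\mathbb E_0\Phi\rangle.$$

We symmetrize, at a cost of a factor $2$, and apply the lemma of Massart (2000). It states that the expected maximum of $K$ Rademacher sums, with coefficient vectors of norm at most $r$, is at most $r\sqrt{2\log K}$. This gives

$$\mathbb E_0|N_b|\le2\sigma\sqrt{2\ell pM},\qquad\sigma^2=\mathbb E_0\Big\|\sum_{i\in b}\Phi(X_i)\Phi(X_i)^\top\Big\|_{op}.$$

To bound $\sigma$ we use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $D\times D$ matrices $Y_i$ with norm at most $r$ satisfy

$$\mathbb E\Big\|\sum Y_i\Big\|_{op}\le2\Big\|\sum\mathbb EY_i\Big\|_{op}+r\log D.$$

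Here $\log D=O(\log n)$. Eq. (6) gives $|\Phi|^2\le n^{cJ+\epsilon+o(1)}/B^2$. Eq. (19) gives $\|\mathbb E_0\Phi\Phi^\top\|_{op}\le n^{-cS+\epsilon+o(1)}/B$. Hence

$$\sigma^2\le n^{\epsilon+o(1)}\,\frac nB\,\big(n^{-cS}+n^{-\nu-cI}\big)\le n^{-\gamma+\epsilon+o(1)}\,\frac nB.$$

Summing over blocks, the first part contributes at most

$$\big(\ell^3pM\,n^{4\delta-\gamma+\epsilon+o(1)}\big)^{1/2}\le n^{(31\delta-6\epsilon)/2+o(1)}\to0,$$

because $\delta\le\epsilon/14$. This proves Eq. (16).

### S.6.4. Completing the proof

For a fixed density $\hat f$, let

$$\pi(\hat f)=H^{\otimes d}\big\{\theta\in\Theta:\ h^2(\hat f,g+wk_\theta)\le\tfrac14n^{-1+\delta/2}\big\}.$$

Suppose $\theta$ and $\theta'$ both lie in this set. By Lemma 3, $(w,\theta)$ matches an atom of the list for $\theta'$. It cannot match an atom common to both lists, so it matches $(w,\theta')$. Then $\mathrm{TV}(P_\theta,P_{\theta'})=o(1)$.

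For independent $\theta,\theta'$ this has vanishing probability, since their expected affinity is $\varrho^d$. Hence $\sup_{\hat f}\pi(\hat f)^2\to0$.

By Eq. (18), the joint law of $\theta$ and the output is within $o(1)$ of one in which they are independent. So w.h.p. the output satisfies $h^2(\hat f,g+wk_\theta)>\frac14n^{-1+\delta/2}$. Since $h^2(f_G,g+wk_\theta)\le n^{-3}$, part 1 follows with $\delta_0=\delta/3$.

For part 2, let $G'$ be the output and $G''$ an exact posterior draw. Both are conditionally independent of $G$ given the data. The posterior error therefore equals the TV distance between the laws of $(G,X_{1:n},G')$ and $(G,X_{1:n},G'')$. By part 1, the event $h^2(f_G,f_{G'})\le n^{-1+\delta_0}$ has probability tending to zero. By Lemma 1, the same event for $G''$ has probability tending to one. □
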